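# Polynomial-Time Output-Error Identification of Contracting Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a nonlinear dynamical model, affine in $p$ unknown parameters, to one record of $T$ noisy measurements. The natural criterion, simulation error, is nonconvex, and its standard convex surrogates are biased. We give a polynomial-time algorithm whose total squared simulation error is $O(p\log T)$, which is optimal up to the logarithm. It applies to systems that contract in an unknown constant metric and to the implicit contracting models of Tobenkin, Manchester and Megretski. It needs no repeated experiments, persistent excitation, positive real condition, or knowledge of the noise distribution. For constant metrics we also give a recursive algorithm with logarithmic regret. Finally, if one-way permutations exist, no efficient algorithm succeeds for all contracting systems. The upper bounds come from viewing a simulated model as an adaptive control loop with matched uncertainty.

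## 1 Introduction

Output-error identification asks for a model that, driven by the recorded input alone, reproduces the response of a system observed through noisy sensors. Regressing each measurement on the preceding one is a convex problem, but the noise enters the regressor and the estimate is inconsistent. Minimizing simulation error avoids this bias, but has spurious local minima even for linear models (Söderström, 1975). Ljung (2010) lists convexification among the main open areas of system identification.

Stability is a natural source of structure. Tobenkin et al. (2013, 2017) constructed convex sets of contracting models and convex surrogates for their simulation error. To obtain consistency under measurement noise, however, they repeat the experiment with the same input. This leaves a basic question: *can a contracting nonlinear system be identified from a single noisy record, in polynomial time, at the statistically optimal rate?*

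We answer it with an idea from adaptive control. Boffi, Tu and Slotine (2020) study a known stable system perturbed by a matched term $Y_t(\hat\theta_t-\theta_\star)$. They show that stability converts a linear or quadratic guarantee about this term into a guarantee about trajectories, without parameter convergence. Our starting point is that a simulation with wrong parameters is exactly such a perturbation of the true system. The regressor is evaluated on simulated states, so it is noise-free. The new difficulty is that the stable system and its Lyapunov function are both unknown.

We obtain three results.

1. The velocity gradient along a simulation separates the current parameter from the true one, unless the simulation is already accurate. A cutting-plane method therefore finds a model with total squared error $O(p\log T)$ after $O(p^2\log T)$ simulations (Theorem 4.4).
2. Online least-squares on simulated states has $O(\log T)$ regret whenever the system contracts in some constant metric (Theorem 5.2).
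3. For arbitrary state- and time-dependent metrics the problem is cryptographically hard (Theorem 5.3), although the control results of Boffi et al. allow such metrics.

## 2 Related Work

The closest work is that of Tobenkin et al. (2013), who prove consistency for polynomial implicit models by estimating moments from repeated experiments. The model class and its relaxations are developed by Megretski (2008), Tobenkin et al. (2017) and Umenberger and Manchester (2019), and surveyed by Manchester et al. (2021). Definition 4.1 and the inequality in Lemma 4.2 come from this line of work. Piga and Tóth (2014) correct the bias of polynomial models using the form of the noise distribution. We know of no earlier polynomial-time method that is consistent for the whole class from one record with an unknown noise law.

Using simulated outputs as regressors goes back at least to Landau (1976). Convergence of that method rests on a positive real condition, which stable systems can violate (Ljung, 1977). Hardt et al. (2018) prove convergence of gradient descent for linear systems with white inputs under a related condition, which they relax by over-parameterization. For fully measured linear systems, it is classical that the parallel estimator need not know the Lyapunov matrix (Ioannou and Sun, 1996). Venkatraman et al. (2015) and Sun et al. (2016) train predictors on their own rollouts. Linear systems can also be predicted with polylogarithmic regret by autoregressions of growing order (Tsiamis and Pappas, 2023).

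Finite-sample results for nonlinear systems include those of Oymak (2019), Foster et al. (2020), Kowshik et al. (2021) and Sattar and Oymak (2022). These assume exact state measurements. Most allow process noise, which we treat only as misspecification.

Monotone vector fields replace nonconvex losses in the study of generalized linear models (Kakade et al., 2011; Juditsky and Nemirovski, 2019). Anagnostides et al. (2025) apply the ellipsoid method to variational inequalities under the Minty condition. Our separation property is a noisy form of that condition.

## 3 Problem Statement

We consider implicit models

$$e_\theta(x_{t+1})=f_\theta(x_t,t),\qquad x_0=0,\qquad x_t\in\mathbb R^n,\quad\theta\in\mathcal C\subset\mathbb R^p. \tag{3.1}$$

The maps $e_\theta,f_\theta$ are affine in $\theta$, with known basis functions. The input is arbitrary and is absorbed into the dependence on $t$. An unknown initial condition is represented by $n$ basis functions that are active only at $t=0$. An important special case is the explicit model

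$$x_{t+1}=\Theta\,\phi(x_t,t),\qquad \Theta\in\mathbb R^{n\times q}. \tag{3.2}$$

Bold letters denote stacked sequences in $\mathbb R^{nT}$, and $\mathbf x^\theta=(x_1^\theta,\dots,x_T^\theta)$ solves (3.1). We observe $\mathbf y=\bar{\mathbf x}+\mathbf v$, where $\bar{\mathbf x}$ is the noise-free response. In Section 4 the input and $\bar{\mathbf x}$ are fixed, and for some $\sigma>0$,

$$\mathbb E\exp\langle \mathbf w,\mathbf v\rangle\le \exp(\sigma^2\|\mathbf w\|^2/2)\qquad\text{for all }\mathbf w. \tag{3.3}$$

Thus the noise may be colored and nonstationary. We seek $\hat\theta$ with small $\|\mathbf x^{\hat\theta}-\bar{\mathbf x}\|$. The observable simulation error is $J(\theta):=\|\mathbf x^\theta-\mathbf y\|^2$. Running times count exact arithmetic operations, simulations of (3.1), and calls to a separation oracle for $\mathcal C$.

For a sequence with $x_0=0$, let $R_\theta(\mathbf x)$ stack the residuals $e_\theta(x_{t+1})-f_\theta(x_t,t)$ for $0\le t<T$. Let $Y_t(x,x')$ be the Jacobian in $\theta$ of $f_\theta(x,t)-e_\theta(x')$, and let $Y(\mathbf x)$ stack the matrices $Y_t(x_t,x_{t+1})$. Since $R_\theta(\mathbf x^\theta)=0$,

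$$R_{\theta'}(\mathbf x^\theta)=Y(\mathbf x^\theta)(\theta-\theta'). \tag{3.4}$$

This is the matched uncertainty identity: $\mathbf x^\theta$ is a trajectory of model $\theta'$ under the disturbance $Y_t(\theta-\theta')$.

### 3.1 Estimation Algorithms

#### 3.1.1 Velocity gradient cuts

Following the discrete-time velocity gradient of Boffi et al., we pair the regressor at time $t$ with the error at time $t+1$:

$$g(\theta):=Y(\mathbf x^\theta)^\top(\mathbf x^\theta-\mathbf y).$$

In general this is not the gradient of $J$. Given $D>0$ and $\Gamma\ge3$, define the grid $\mathcal G=(3D/\Gamma)\mathbb Z^p$. Let $\mathcal E_0$ be the ball of radius $D$ about the origin. Perform $N=\lceil 2p(p+1)\log\Gamma\rceil$ iterations of the following steps.

1. Round the center $m_j$ of $\mathcal E_j$ to a nearest point $\theta_j\in\mathcal G$.
2. If $\theta_j\notin\mathcal C$, obtain $g_j\ne0$ with $\langle g_j,\theta_j-\theta\rangle\ge0$ for all $\theta\in\mathcal C$.
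3. If $\theta_j\in\mathcal C$, simulate it, record $J(\theta_j)$, and set $g_j=g(\theta_j)$. Stop if $g_j=0$.
4. Let $\mathcal E_{j+1}$ be the smallest ellipsoid containing $\{\theta\in\mathcal E_j:\langle g_j,m_j-\theta\rangle\ge0\}$.

The output $\hat\theta$ is the recorded point with the smallest $J$.

#### 3.1.2 Online least-squares

For model (3.2), fix a delay $k\ge0$. Set $\hat x_0=0$, $\phi_t=\phi(\hat x_t,t)$ and $I_t=\{s:0\le s<t,\ s\equiv t \bmod (k+1)\}$. Predict

$$\hat x_{t+1}=\Big(\sum_{s\in I_t}y_{s+1}\phi_s^\top\Big)\Big(I+\phi_t\phi_t^\top+\sum_{s\in I_t}\phi_s\phi_s^\top\Big)^{-1}\phi_t. \tag{3.5}$$

This runs the forecaster of Vovk (2001) and Azoury and Warmuth (2001) on its own predictions, with copies interleaved as in Weinberger and Ordentlich (2002). Each step costs one evaluation of $\phi$ and $O(q^2+nq)$ operations.

## 4 Error Bounds for Velocity Gradient Cuts

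### 4.1 Contraction and Monotonicity

**Definition 4.1** (cf. Tobenkin et al., 2017). A parameter $\theta$ is *$\mu$-certified* if there is $P\succ0$ such that, for all $x,x',t$,

$$2\langle x-x',e_\theta(x)-e_\theta(x')\rangle-\|x-x'\|_P^2-\|f_\theta(x,t)-f_\theta(x',t)\|_{P^{-1}}^2\ \ge\ 2\mu\|x-x'\|^2. \tag{4.1}$$

Here $\|x\|_P^2=x^\top Px$. The condition is jointly convex in $(\theta,P)$. For $e_\theta(x)=Px$ it expresses contraction in the constant metric $P$. Nonlinear $e_\theta$ give certain state-dependent metrics.

**Lemma 4.2.** *If (4.1) holds with one $P$ at every pair $(x_t,x_t^\theta)$, then*

$$\langle R_\theta(\mathbf x),\mathbf x-\mathbf x^\theta\rangle\ge\mu\|\mathbf x-\mathbf x^\theta\|^2.$$

### 4.2 Main Results

Only one model in the class needs to contract, and only toward its own trajectory.

**Assumption 4.3.**

(a) The closed convex set $\mathcal C$ lies in the ball of radius $D$ about the origin and contains a ball of radius $r$.

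(b) Every $\theta\in\mathcal C$ has a unique trajectory, with states in a common set $\mathcal X$. Also $\|Y_t(x,x')\|\le M$ for all $t$ and $x,x'\in\mathcal X$.

(c) There are $\theta_\star\in\mathcal C$, $P\succ0$ and $L\ge\mu>0$ such that, for every $t$, every $x\in\mathcal X$ and $x'=x_t^{\theta_\star}$, inequality (4.1) holds at $\theta_\star$ and

$$\max\{\|e_{\theta_\star}(x)-e_{\theta_\star}(x')\|,\ \|f_{\theta_\star}(x,t)-f_{\theta_\star}(x',t)\|\}\le \tfrac L2\|x-x'\|.$$

Write $\mathbf x^\star=\mathbf x^{\theta_\star}$ and $\kappa=L/\mu$. The misspecification is $\varepsilon=\|\mathbf x^\star-\bar{\mathbf x}\|$. For $\delta\in(0,1)$, define

$$K=1+\frac{4DMT\sqrt n}{\mu\sigma},\qquad \Gamma=\frac{3DK\sqrt p}{r},\qquad s=\sigma\sqrt{2p\log\Gamma+2\log(6nT/\delta)}.$$

**Theorem 4.4.** *Under Assumption 4.3 and (3.3), with probability at least $1-\delta$ the algorithm of Section 3.1.1 returns $\hat\theta\in\mathcal C$ satisfying*

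$$\|\mathbf x^{\hat\theta}-\mathbf x^\star\|\le4\kappa(\varepsilon+s),\qquad J(\hat\theta)\le\min_{\theta\in\mathcal G\cap\mathcal C}J(\theta)+9\kappa^2(\varepsilon+s)^2.$$

When $\varepsilon=0$, the mean squared error per step is $\widetilde O(\kappa^2\sigma^2p/T)$. Throughout, $\widetilde O$ hides logarithms of $T$, $1/\delta$ and the problem constants. The dependence on $\sigma,p,T$ is optimal up to these logarithms. Indeed, the scalar model $x_{t+1}=\theta_{1+(t\bmod p)}$ has $\kappa=4$. With Gaussian noise it amounts to estimating $p$ normal means, so its minimax error per step is of order $\sigma^2p/T$ for large $T$.

Excitation matters only when the model is used on a different input.

**Corollary 4.5.** *Consider a second input, and mark its trajectories and regressors with tildes. Suppose every $\theta\in\mathcal C$ is $\mu$-certified for both inputs, and $e_\theta,f_\theta(\cdot,t)$ are $L/2$-Lipschitz on $\mathcal X$. Put $Y_\star=Y(\mathbf x^\star)$. If $\tilde Y_\star^\top\tilde Y_\star\preceq\gamma^2Y_\star^\top Y_\star$, then on the event of Theorem 4.4,*

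$$\|Y_\star(\hat\theta-\theta_\star)\|\le4L\kappa(\varepsilon+s),\qquad \|\tilde{\mathbf x}^{\hat\theta}-\tilde{\mathbf x}^\star\|\le4\gamma\kappa^2(\varepsilon+s).$$

### 4.3 Model Classes

We first consider sets of certified implicit models.

**Proposition 4.6.** *Let $\mathcal C$ be a compact set of $\mu$-certified parameters. Suppose the basis functions of $e_\theta$ are continuous and $\|f_\theta(0,t)-e_\theta(0)\|\le m$ for all $\theta,t$. Then trajectories exist, are unique, and lie in a ball that does not depend on $\theta$ or $T$.*

For polynomial bases and bounded inputs, Assumption 4.3(b,c) therefore holds with $L,M$ independent of $T$. Theorem 4.4 thus removes the repeated experiments of Tobenkin et al. (2013) and supplies a near-optimal rate.

For explicit models, no certificate has to be computed. Call (3.2) *$(\rho,\chi)$-contracting* on a set if $\rho<1$ and there is $I\preceq P\preceq\chi I$ such that, for all $t$ and all $x,x'$ in that set,

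$$\|\Theta\phi(x,t)-\Theta\phi(x',t)\|_P\le\rho\|x-x'\|_P. \tag{4.2}$$

**Corollary 4.7.** *Let $\bar{\mathbf x}$ be generated by (3.2), with $\|\bar x_t\|\le B_x$, $\|\Theta\|_F\le\beta$ and $\beta\ge1$. On the ball of radius $\sqrt\chi B_x$, suppose $\|\phi\|\le M_0$ and the system is $(\rho,\chi)$-contracting in an unknown metric. Let $\operatorname{sat}$ be radial projection onto this ball. In polynomial time one can compute a model $x_{t+1}=\hat\Theta\phi(\operatorname{sat}x_t,t)$ whose trajectory satisfies, with probability at least $1-\delta$,*

$$\|\hat{\mathbf x}-\bar{\mathbf x}\|^2=\widetilde O\!\left(\frac{\chi^2\sigma^2n(n+q)}{(1-\rho)^2}\right).$$

For recurrent networks and linear systems, the returned model is also stable.

**Corollary 4.8.** *Let $\bar x_{t+1}=\psi(A\bar x_t+Bu_t)$, where $u_t\in\mathbb R^m$, $\|u_t\|\le1$, $\|B\|_F\le\beta$ and $\beta\ge1$. The known map $\psi$ acts coordinatewise, fixes $0$, and has slopes in $[\zeta,1]$ with $\zeta>0$. Suppose an unknown $0\prec P\preceq I$ satisfies $P-A^\top PA\succeq2\mu I$, where $0<\mu\le1/8$. Require $P$ to be diagonal unless $\psi$ is the identity.*

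*In polynomial time one can compute $(\hat A,\hat B)$, with $\hat A$ satisfying the same stability condition, such that with probability at least $1-\delta$,*

$$\|\hat{\mathbf x}-\bar{\mathbf x}\|^2=\widetilde O\!\left(\frac{\sigma^2n(n+m)}{\zeta^2\mu^2}\right).$$

**Scalar outputs.** For an input-output model of order $n$, take the last $n$ noise-free outputs as the state. Treat every row of the state equation as unknown, including the rows that only shift entries. Each noise sample appears at most $n$ times, so (3.3) holds with $\sqrt n\,\sigma$.

In particular, Corollary 4.8 fits a stable model of order $n$ to every stable linear output-error system of that order, for any bounded input and without a positive real condition. For the companion matrix $A$, put $P_0=\sum_{j\ge0}(A^j)^\top A^j$, $P=P_0/\|P_0\|$ and $\mu^{-1}=\max\{8,2\|P_0\|\}$. This constant can be exponential in $n$ when poles cluster.

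## 5 Regret Bounds for Online Output-Error Prediction

### 5.1 Main Result

We now allow inputs generated by feedback. Let $y_t=x_t+v_t$ be adapted to a filtration $\{\mathcal F_t\}$ that is trivial for $t\le0$.

**Assumption 5.1.** The states follow (3.2) from a fixed unknown $x_0$, and the system is $(\rho,\chi)$-contracting on $\mathbb R^n$. The function $\phi(\cdot,t)$ is $\mathcal F_{t-k}$-measurable, and $\mathbb E[v_{t+1}\mid\mathcal F_{t-k}]=0$. Also $\|y_t\|\le B_y$ and $\|\phi(x,t)\|\le M_0(1+\|x\|)$.

**Theorem 5.2.** *Under Assumption 5.1, the predictions (3.5) satisfy, for all $T\ge1$,*

$$\mathbb E\sum_{t=1}^T\|\hat x_t-x_t\|^2\le\frac{\chi}{1-\rho^2}\Big(\|x_0\|^2+(k+1)C_T\Big),$$

*where $C_T=\|\Theta\|_F^2+qB_y^2\log\big(1+TM_0^2(1+B_y\sqrt T)^2\big)$.*

The algorithm uses none of $P,\rho,\chi,B_y,M_0$. White measurement noise corresponds to $k=0$. A scalar model of order $n$ with white noise and an open-loop input corresponds to $k=n-1$.

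The positive real condition disappears because (3.5) refits every coordinate of the state, whereas Landau's method copies the lagged ones. The prediction is then the same linear function of the targets in every direction. Its regret bound consequently holds in all constant metrics at once.

### 5.2 Is Contraction Alone Sufficient?

A system $x_{t+1}=F(x_t,t)$ contracts with rate $1/2$ in a general metric $\mathcal M(x,t)$ if

$$\partial_xF(x,t)^\top\mathcal M(F(x,t),t+1)\,\partial_xF(x,t)\preceq\tfrac12\mathcal M(x,t)$$

everywhere (Lohmiller and Slotine, 1998). Our results do not extend to all such systems.

**Theorem 5.3.** *Suppose one-way permutations exist. For each even $\ell$ there is a random system (3.2), with $n=\ell^2+\ell$ and $q=\ell^2+2$, and a random input with the following properties.*

1. *The basis functions are $C^1$ and computable from the input in time $\operatorname{poly}(n,t)$. Their values, their Lipschitz constants and $\|\Theta\|_F$ are at most $\operatorname{poly}(n)$.*
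2. *The system contracts with rate $1/2$ in a metric satisfying $I\preceq\mathcal M\preceq\operatorname{poly}(n)I$.*
3. *Let the noise entries be independent uniform signs, and let $T$ be any polynomial in $n$. Every randomized polynomial-time algorithm, given the whole input and $\mathbf y$, has $\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\ge nT/5$ for all large $\ell$.*
4. *Exhaustive search recovers $\bar x_2,\dots,\bar x_T$ exactly.*

## 6 Conclusion and Future Work

For constant metrics and certified implicit models, one noisy record suffices for efficient output-error identification at a near-optimal rate. Under a standard cryptographic assumption, contraction alone does not suffice.

Our bounds require measurements of the state, or a realization in terms of lagged outputs. We do not know whether the factor $\kappa^2$ can be removed in polynomial time. Consistency under simultaneous process and measurement noise, and contraction in non-Euclidean norms, are also left open.

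## A Proofs for Velocity Gradient Cuts

**Proof of Lemma 4.2.** Put $\Delta_t=x_t-x_t^\theta$. Let $\delta e_t$ and $\delta f_t$ be the corresponding differences of $e_\theta$ and $f_\theta(\cdot,t)$, so that $\delta f_0=0$. Since $R_\theta(\mathbf x^\theta)=0$, Young's inequality gives

$$2\langle R_\theta(\mathbf x),\mathbf x-\mathbf x^\theta\rangle=2\sum_{t=1}^T\langle\delta e_t-\delta f_{t-1},\Delta_t\rangle\ge\sum_{t=1}^T\Big(2\langle\delta e_t,\Delta_t\rangle-\|\Delta_t\|_P^2-\|\delta f_{t-1}\|_{P^{-1}}^2\Big).$$

Replacing $\delta f_{t-1}$ by $\delta f_t$ throughout can only decrease the last sum. Now apply (4.1) to each term. ∎

**Proof of Theorem 4.4.** Write $d_\theta=\|\mathbf x^\theta-\mathbf x^\star\|$ and $\omega=\varepsilon+s$. Note that $\omega\ge\sigma$ and $\kappa\ge1$. Assumption 4.3(c) gives $\|R_{\theta_\star}(\mathbf x^\theta)\|\le Ld_\theta$ for all $\theta\in\mathcal C$.

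*Step 1: the noise.* We have $|\mathcal G\cap\mathcal C|\le(1+2\Gamma/3)^p\le\Gamma^p$. Consider the $nT$ coordinate vectors, together with $R_{\theta_\star}(\mathbf x^\theta)$ and $\mathbf x^\theta-\mathbf x^\star$ for $\theta\in\mathcal G\cap\mathcal C$. These are at most $3nT\Gamma^p$ deterministic vectors.

By (3.3), each such $\mathbf w$ violates $|\langle\mathbf w,\mathbf v\rangle|\le s\|\mathbf w\|$ with probability at most $2e^{-s^2/(2\sigma^2)}$. With probability at least $1-\delta$ there is no violation. On this event $\|\mathbf y-\mathbf x^\star\|\le\omega\sqrt{nT}$, and every $\theta\in\mathcal G\cap\mathcal C$ satisfies

$$|\langle R_{\theta_\star}(\mathbf x^\theta),\mathbf y-\mathbf x^\star\rangle|\le L\omega d_\theta,\qquad|\langle\mathbf x^\theta-\mathbf x^\star,\mathbf y-\mathbf x^\star\rangle|\le\omega d_\theta. \tag{A.1}$$

*Step 2: inaccurate models give valid cuts.* Let $\theta\in\mathcal G\cap\mathcal C$ have $d_\theta>2\kappa\omega$. By (3.4), Lemma 4.2 and (A.1),

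$$\langle g(\theta),\theta-\theta_\star\rangle=\langle R_{\theta_\star}(\mathbf x^\theta),\mathbf x^\theta-\mathbf y\rangle\ge\mu d_\theta^2-L\omega d_\theta>\tfrac\mu2d_\theta^2.$$

Moreover,

$$\|g(\theta)\|\le M\sqrt T\,(d_\theta+\omega\sqrt{nT})\le2MT\sqrt n\,d_\theta.$$

Let $\mathcal S=\theta_\star+(\mathcal C-\theta_\star)/K$, a subset of $\mathcal C$. Every $\theta'\in\mathcal S$ is within $2D/K$ of $\theta_\star$. Hence

$$|\langle g(\theta),\theta'-\theta_\star\rangle|\le\mu\sigma d_\theta\le\tfrac\mu2 d_\theta^2.$$

It follows that $\langle g(\theta),\theta-\theta'\rangle>0$ for every $\theta'\in\mathcal S$.

*Step 3: an accurate model is recorded.* Suppose no recorded point has $d_{\theta_j}\le2\kappa\omega$. Then at every iteration, feasible or not, $g_j\ne0$ and $\langle g_j,\theta_j-\theta'\rangle\ge0$ on $\mathcal S$.

The set $\mathcal S$ contains a ball of radius $r/K$. Let $\mathcal B$ be the concentric ball of half that radius. Rounding gives $\|\theta_j-m_j\|\le3D\sqrt p/(2\Gamma)=r/(2K)$. For $\theta''\in\mathcal B$, the point $\theta'=\theta''+\theta_j-m_j$ therefore lies in $\mathcal S$, and

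$$\langle g_j,m_j-\theta''\rangle=\langle g_j,\theta_j-\theta'\rangle\ge0.$$

Thus $\mathcal B\subset\mathcal E_N$. A central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2(p+1))}$ (Grötschel et al., 1988). Consequently $(r/(2KD))^p\le\Gamma^{-p}$, which contradicts $\Gamma>2KD/r$. So some recorded $\theta_j$ has $d_{\theta_j}\le2\kappa\omega$.

*Step 4: selection.* Expanding $J$ and using (A.1), every $\theta\in\mathcal G\cap\mathcal C$ satisfies

$$(d_\theta-\omega)^2\le J(\theta)-J(\theta_\star)+\omega^2\le(d_\theta+\omega)^2.$$

Since $J(\hat\theta)\le J(\theta_j)$, we get $d_{\hat\theta}\le d_{\theta_j}+2\omega\le4\kappa\omega$. The same display gives $J(\hat\theta)-J(\theta)\le(d_{\theta_j}+\omega)^2\le9\kappa^2\omega^2$ for every $\theta\in\mathcal G\cap\mathcal C$. ∎

**Proof of Corollary 4.5.** By (3.4) and the Lipschitz assumption, $\|Y_\star(\hat\theta-\theta_\star)\|=\|R_{\hat\theta}(\mathbf x^\star)\|\le Ld_{\hat\theta}$. For the second input, Lemma 4.2 at $\hat\theta$, Cauchy–Schwarz and (3.4) give

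$$\mu\|\tilde{\mathbf x}^{\hat\theta}-\tilde{\mathbf x}^\star\|\le\|\tilde Y_\star(\hat\theta-\theta_\star)\|\le\gamma Ld_{\hat\theta}.$$

Substitute the bound on $d_{\hat\theta}$. ∎

**Proof of Proposition 4.6.** By (4.1), $e_\theta$ is strongly monotone. It is continuous, hence a bijection of $\mathbb R^n$, so trajectories exist and are unique. Define

$$S(x)=2\langle x,e_\theta(x)-e_\theta(0)\rangle-\|x\|_P^2-\mu\|x\|^2,\qquad \delta f_t=f_\theta(x_t,t)-f_\theta(0,t).$$

Then (4.1) gives $S(x_t)\ge\|\delta f_t\|_{P^{-1}}^2+\mu\|x_t\|^2$. The vector $e_\theta(x_{t+1})-e_\theta(0)$ is within $m$ of $\delta f_t$. Two applications of Young's inequality yield

$$S(x_{t+1})\le\|\delta f_t\|_{P^{-1}}^2+m^2/\mu\le S(x_t)-\mu\|x_t\|^2+m^2/\mu.$$

Let $\bar S$ be the maximum of $2\langle x,e_\theta(x)-e_\theta(0)\rangle$ over $\theta\in\mathcal C$ and $\|x\|\le m/\mu$. If $\|x_t\|\ge m/\mu$, then $S(x_{t+1})\le S(x_t)$. Otherwise $S(x_{t+1})\le\bar S+m^2/\mu$. Since $S(x_0)=0$, induction gives $\mu\|x_t\|^2\le S(x_t)\le\bar S+m^2/\mu$. ∎

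**Proof of Corollary 4.7.** We make the metric a parameter. Let $\theta=(Q,W)$ with $Q$ symmetric, use the Frobenius norm, and set

$$e_\theta(x)=Qx,\qquad f_\theta(x,t)=W\phi(\operatorname{sat}x,t),\qquad\mathcal C=\{I\preceq Q\preceq3\chi I,\ \|W\|_F\le\chi\beta\}.$$

This set contains the unit ball about $(2I,0)$, and we may take $D=\chi(3\sqrt n+\beta)$. Separation requires an eigenvector computation. All simulated states have norm at most $\chi\beta M_0$, so we may take $M=M_0(1+\chi\beta)$. The parameter $\theta_\star=(P,P\Theta)$ generates $\bar{\mathbf x}$.

The function $\lambda\mapsto\|\lambda x-\bar x_t\|_P$ is nondecreasing where $\lambda\|x\|_P\ge\|\bar x_t\|_P$. If $x$ is outside the ball, then $\|\operatorname{sat}x\|_P\ge\sqrt\chi B_x\ge\|\bar x_t\|_P$. Hence $\|\operatorname{sat}x-\bar x_t\|_P\le\|x-\bar x_t\|_P$ for every $x$. By (4.2),

$$\|f_{\theta_\star}(x,t)-f_{\theta_\star}(\bar x_t,t)\|_{P^{-1}}\le\rho\|x-\bar x_t\|_P.$$

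Assumption 4.3(c) follows with $\mu=(1-\rho^2)/2$ and $L=2\chi$. Apply Theorem 4.4 with $p\le n(n+q)$ and return $\hat\Theta=\hat Q^{-1}\hat W$. ∎

**Proof of Corollary 4.8.** Let $\theta=(Q,W,U)$, where $Q$ is diagonal, or symmetric if $\psi$ is the identity. Set $e_\theta(x)=Q\psi^{-1}(x)$, $f_\theta(x,t)=Wx+Uu_t$, and

$$\mathcal C=\left\{Q\preceq I,\quad\begin{pmatrix}Q-2\mu I&W^\top\\W&Q\end{pmatrix}\succeq0,\quad\|U\|_F\le\beta\right\}.$$

This set contains $\theta_\star=(P,PA,PB)$ and the ball of radius $1/8$ about $(I/2,0,0)$. Separation again requires an eigenvector computation. On $\mathcal C$ we have $Q\succeq2\mu I$ and $Q-W^\top Q^{-1}W\succeq2\mu I$. In particular $\|W\|\le1$, so we may take $D=\sqrt{2n+\beta^2}$.

The slopes of $\psi^{-1}$ lie in $[1,1/\zeta]$, so $\langle x-x',e_\theta(x)-e_\theta(x')\rangle\ge\|x-x'\|_Q^2$. Every $\theta\in\mathcal C$ is therefore $\mu$-certified by $Q$, and we may take $L=2/\zeta$. Lemma 4.2 applied to the zero sequence gives $\|\mathbf x^\theta\|\le\beta\sqrt T/\mu$. Thus $M=1+2\beta\sqrt T/(\zeta\mu)$ is valid. Apply Theorem 4.4 with $p\le2n^2+nm$ and return $\hat A=\hat Q^{-1}\hat W$ and $\hat B=\hat Q^{-1}\hat U$. ∎

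## B Proofs for Online Least-Squares

We begin with the standard scalar bound, including its short proof.

**Proposition B.1** (cf. Vovk, 2001; Azoury and Warmuth, 2001). *For arbitrary $(\phi_t,z_t)$, put $A_t=I+\sum_{s\le t}\phi_s\phi_s^\top$, $c_t=\sum_{s\le t}z_s\phi_s$, $\hat z_t=\phi_t^\top A_t^{-1}c_{t-1}$ and $\lambda_t=\phi_t^\top A_t^{-1}\phi_t$. For every $w$,*

$$\sum_t(\hat z_t-z_t)^2\le\sum_t(w^\top\phi_t-z_t)^2+\|w\|^2+\sum_t\lambda_tz_t^2.$$

*Also $\hat z_t^2\le\sum_{s<t}z_s^2$ and $\sum_{s\le t}\lambda_s\le\log\det A_t$.*

*Proof.* The minimum over $w$ of $\|w\|^2+\sum_{s\le t}(w^\top\phi_s-z_s)^2$ is $V_t=\sum_{s\le t}z_s^2-c_t^\top A_t^{-1}c_t\ge0$. The Sherman–Morrison formula gives

$$A_{t-1}^{-1}-A_t^{-1}=\frac{A_t^{-1}\phi_t\phi_t^\top A_t^{-1}}{1-\lambda_t},\qquad 0\le\lambda_t<1.$$

Therefore

$$V_t-V_{t-1}=z_t^2-2z_t\hat z_t-\lambda_tz_t^2+\frac{\hat z_t^2}{1-\lambda_t}\ge(\hat z_t-z_t)^2-\lambda_tz_t^2.$$

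Summing proves the first claim. Cauchy–Schwarz and $V_{t-1}\ge0$ give $\hat z_t^2\le c_{t-1}^\top A_{t-1}^{-1}c_{t-1}\le\sum_{s<t}z_s^2$. Finally, $\lambda_t=1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$. ∎

**Proof of Theorem 5.2.** Apply Proposition B.1 to each coordinate and each residue class modulo $k+1$. This gives $\|\hat x_t\|\le B_y\sqrt T$, and hence $\|\phi_t\|\le M_0(1+B_y\sqrt T)$, for $t\le T$.

By linearity, $P^{1/2}\hat x_{t+1}$ is the forecast for the targets $P^{1/2}y_{s+1}$ with the same features. Apply Proposition B.1 to these targets, with the rows of $P^{1/2}\Theta$ as comparators. Summing gives, on every realization,

$$\sum_{t<T}\Big(\|\hat x_{t+1}-y_{t+1}\|_P^2-\|\Theta\phi_t-y_{t+1}\|_P^2\Big)\le\chi(k+1)C_T.$$

Each summand equals

$$\|\hat x_{t+1}-x_{t+1}\|_P^2-\|\Theta\phi_t-x_{t+1}\|_P^2-2\langle\hat x_{t+1}-\Theta\phi_t,Pv_{t+1}\rangle.$$

The measurements in (3.5) have indices at most $t-k$. By induction, $\phi_t$ and $\hat x_{t+1}$ are $\mathcal F_{t-k}$-measurable. They are bounded, so the last term has mean zero. Contraction gives $\|\Theta\phi_t-x_{t+1}\|_P\le\rho\|\hat x_t-x_t\|_P$. Thus $S=\mathbb E\sum_{t=1}^T\|\hat x_t-x_t\|_P^2$ is finite and satisfies

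$$S\le\rho^2(S+\chi\|x_0\|^2)+\chi(k+1)C_T.$$

Rearrange and use $P\succeq I$. ∎

## C Proof of the Hardness Result

We use the following consequence of one-way permutations (Blum and Micali, 1984; Yao, 1982; Goldreich and Levin, 1989). For even $\ell$, there are a polynomial-time permutation $\pi$ of $\{\pm1\}^\ell$ and a polynomial-time map $G:\{\pm1\}^\ell\to\{\pm1\}^{\ell\times\ell}$ such that, for uniform $z$, the pair $(\pi(z),G(z))$ is computationally indistinguishable from uniform.

The construction borrows parity masking from Chari et al. (1999) and key refreshing from leakage-resilient stream ciphers (Dziembowski and Pietrzak, 2008). We add a recovery register that makes the dynamics contract.

**The trajectory.** Let $\operatorname{dec}(a)$ be the vector of row products of a sign matrix $a$. Draw $\bar a_1$ uniformly and set

$$z_t=\operatorname{dec}(\bar a_t),\qquad u_t=\pi(z_t),\qquad\bar a_{t+1}=G(z_t).$$

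The input is $\{u_t\}$. The state is $(a,b)\in\mathbb R^{\ell\times\ell}\times\mathbb R^\ell$, and the true trajectory will be $\bar x_t=(\bar a_t,0)$. Inverting $u_1$ by exhaustive search proves property 4.

**The dynamics.** Let $\tau(\xi)=3\xi^2-2\xi^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. For an array $w$ and $i\in\{1,2\}$, put $h_i(w)=\prod_j\tau(4|w_j|-i)$. Both functions equal $1$ at sign arrays and vanish near every coordinate hyperplane. Moreover, $h_2(w)>0$ implies $h_1(w)=1$. Define

$$\alpha_i(a,t)=h_i(a)\,\mathbf 1\{\pi(\operatorname{dec}(\operatorname{sign}a))=u_t\},\qquad \eta(b)=h_1(b)\,\mathbf 1\{\pi(\operatorname{sign}b)=u_1\}.$$

These functions are $C^1$, with partial derivatives bounded by $6$. At time $0$, map every state to $(\bar a_1,0)$. For $t\ge1$, set

$$a^+=\big[1-(1-\alpha_1(a,t))(1-\eta(b))\big]\bar a_{t+1},\qquad b^+=(1-\alpha_2(a,t))\,z_1.$$

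The value $a^+$ is computable from $(a,b,t)$ and the input. Indeed, if the bracket is nonzero, injectivity of $\pi$ implies $\operatorname{dec}(\operatorname{sign}a)=z_t$ or $\operatorname{sign}b=z_1$. Either determines $\bar a_{t+1}$ with at most $t$ evaluations of $G$.

Take $\phi=(a^+,1-\alpha_2,0)$ for $t\ge1$ and $\phi=(0,0,1)$ for $t=0$. The system has the form (3.2) with

$$\Theta=\begin{pmatrix}I&0&\bar a_1\\0&z_1&0\end{pmatrix},$$

where $\bar a_1$ is vectorized. This proves property 1.

**Contraction.** If $a=\bar a_t$ at time $t\ge1$, then $\alpha_1=\alpha_2=1$ and the next state is $\bar x_{t+1}$. Now start anywhere at time $t\ge1$. If $\alpha_2>0$, then $\alpha_1=1$ and $a^+=\bar a_{t+1}$. Otherwise $b^+=z_1$, so $\eta=1$ at the next step. In both cases the first register equals $\bar a_{t+2}$ at time $t+2$, and the state at time $t+3$ is $\bar x_{t+3}$. The same conclusion holds from $t=0$.

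Let $\Phi_i(x,t)$ be the Jacobian of the $i$-step flow. We have shown that $\Phi_3=0$. Put $\mathcal M=I+2\Phi_1^\top\Phi_1+4\Phi_2^\top\Phi_2$, which lies between $I$ and $\operatorname{poly}(n)I$. The chain rule gives

$$\Phi_1^\top\mathcal M(F(x,t),t+1)\Phi_1=\Phi_1^\top\Phi_1+2\Phi_2^\top\Phi_2\preceq\tfrac12\mathcal M(x,t).$$

This proves property 2.

**Indistinguishability.** Adding a uniform sign to a sign either reveals it, by producing $\pm2$, or erases it, by producing $0$. Erasures occur independently with probability $1/2$, independently of the state. Measurements of the second register are pure noise and can be simulated.

Let $\Lambda_t$ consist of the measurement of $\bar a_t$ together with its first $\ell/2$ columns. For $1\le j\le T+1$, define a distribution $H_j$ of $(u_t,\Lambda_t)_{t\le T}$. Draw $\bar a_1,\dots,\bar a_j$ and $u_1,\dots,u_{j-1}$ independently and uniformly, and follow the original recursion from time $j$ onward. Then $H_1$ is the true distribution. In $H_{T+1}$, all matrices and inputs are independent and uniform.

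Fix $j\le T$. Except with probability $\ell2^{-\ell/2}$, every row of $\bar a_j$ has an erasure among its last $\ell/2$ entries. Given such a pattern, $z_j$ in $H_j$ is uniform and independent of $\Lambda_j$ and all earlier data. We may therefore replace $z_j$ by a fresh uniform string at a cost of $\ell2^{-\ell/2}$ in total variation.

Replacing $(\pi(z_j),G(z_j))$ by a uniform pair now produces $H_{j+1}$. Everything else is efficiently samplable from this pair, so the replacement is computationally undetectable. Since $T$ is polynomial, $H_1$ and $H_{T+1}$ are computationally indistinguishable.

**The error.** Run the proposed estimator on the inputs and measurements. Clip its entries to $[-1,1]$, which cannot increase its error. The statistic

$$Z=\frac1{T\ell^2}\sum_{t\le T}\sum_{i\le\ell}\sum_{j\le\ell/2}(\hat a_{t,ij}-\bar a_{t,ij})^2\in[0,2]$$

is efficiently computable from $(u_t,\Lambda_t)_{t\le T}$. Under $H_{T+1}$, an erased entry is a uniform sign given the estimator's data, so its conditional mean squared error is at least $1$. Hence $\mathbb EZ\ge1/4$ under $H_{T+1}$, and $\mathbb EZ\ge1/4-o(1)$ under $H_1$. Since $n=\ell^2+\ell$,

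$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\ge(1/4-o(1))\,\ell^2T\ge nT/5$$

for all large $\ell$. This proves property 3 and completes the proof of Theorem 5.3. ∎
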